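\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.9in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mb}{\mathbf}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vp}{\varphi}
\newcommand{\St}{\mathrm{St}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\DeclareMathOperator{\qf}{qf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
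\newtheorem{remark}{Remark}[section]

\begin{document}
\title[Second-order diffusion approximation of Oja's online PCA]{A second-order diffusion approximation of Oja's online principal component analysis, valid for all time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oja's stochastic gradient ascent method computes $p$ principal components from a stream of samples without orthonormalizing its iterates. Liu and Liu approximated it by diffusions on the Stiefel manifold, with weak error $O(\eta)$ on bounded time intervals, and found an obstruction to second order. We show that the obstruction lies only in the triangular factor of the QR decomposition of the iterate. An SDE on the Stiefel manifold with polynomial coefficients approximates the orthonormal factor with error $O(\eta^2)$, and a linear ODE solved along this SDE recovers the iterate itself to the same order. For a uniformly distributed initial frame, the bound is uniform over all iterations $k\geq0$. We assume only that the samples are bounded and that their covariance is nonsingular, with its $p$ largest eigenvalues simple. Thus the noise may be degenerate, and the mean flow may have continua of saddle points. The order two is optimal.
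\end{abstract}
\maketitle

\section{Introduction}
Principal component analysis (PCA) summarizes a random vector by the leading eigenvectors of its covariance matrix. When the data arrive as a stream, these eigenvectors must be updated one sample at a time. We study the classical scheme of Oja and Karhunen \cite{OK} for this task, known as the stochastic gradient ascent (SGA) method.

Let $\mb x\in\R^n$ be a centered random vector with covariance $\mb A=\E[\mb x\mb x^T]$, and let $\mb x(1),\mb x(2),\dots$ be independent copies of it. Given a learning rate $\eta>0$, the $k$th step of the method is
\begin{equation}\label{eq:SGA}
\mb w_j\longmapsto\mb w_j+\eta y_j\Big(\mb x(k)-y_j\mb w_j-2\sum_{i<j}y_i\mb w_i\Big),\qquad y_j=\mb x(k)^T\mb w_j,\quad j=1,\dots,p.
\end{equation}
The matrices $\mb W(k)=[\mb w_1(k),\dots,\mb w_p(k)]$ form a Markov chain. Its mean ODE preserves the Stiefel manifold $\St=\{\mb Q\in\R^{n\times p}:\mb Q^T\mb Q=\mb I\}$ and carries almost every frame to the leading eigenvectors \cite{LL22}. The chain itself leaves $\St$. We ask how accurately, and for how long, a diffusion on $\St$ can describe its law. The answer is reached in three steps.

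First, we write $\mb W(k)=\mb Q(k)\mb R(k)$, with $\mb Q(k)\in\St$ and $\mb R(k)$ upper triangular. We prove that $\mb R(k)=\mb I+O(\eta)$ for all $k$, and that $\mb R(k)$ affects one step of $\mb Q(k)$ only at order $\eta^3$. This leads to a closed second-order SDE on $\St$.

Second, we add up the truncation errors while the process passes the saddle points. Derivatives of the Kolmogorov solution grow exponentially there, so supremum norms are too crude. We show that the law of the chain and the Kolmogorov solution are regular in complementary cones of frequencies, which is enough to bound their pairing.

Finally, we treat arbitrarily large times, at which rare excursions from the leading eigenvectors do occur. We show that both processes synchronize with stationary versions of themselves.

\subsection{Previous results and open problems}
Liu and Liu \cite[Theorem 3.2 and Section 5]{LL23} constructed a family of SDEs on $\St$ whose solutions $\widetilde{\mb X}$ satisfy, for $\vp\in C_b^4$,
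\begin{equation}\label{eq:old}
\sup_{\mb W(0)\in\St,\ k\eta\leq T}|\E\vp(\mb W(k))-\E\vp(\widetilde{\mb X}(k\eta))|\leq C(T,\vp)\,\eta .
\end{equation}
The mean ODE belongs to this family, so \eqref{eq:old} does not identify the noise. They also showed that matching the next Taylor coefficient requires a drift that is not tangent to $\St$ \cite[Lemma 3.6]{LL23}. Their stability bound \cite[Lemma 3.1]{LL23} grows exponentially with $T$. For the related symmetric subspace rule, boundedness of the iterates was studied by Karhunen \cite{Ka}.

For one component, Feng, Li and Liu \cite{FLL} obtained first- and second-order approximations on the sphere over bounded time intervals, and local Ornstein--Uhlenbeck limits appear in \cite{LWLZ}. Gess, Kassing and Rana \cite{GKR} extended the second-order modified equations of \cite{LTE} to Riemannian stochastic gradient descent. Their result also concerns bounded intervals, and it requires a second-order retraction onto the manifold at each step. The iteration \eqref{eq:SGA} has no retraction.

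Second-order estimates that are uniform in time are known for stochastic gradient descent in regions of strong convexity \cite{FGLLL,LW}. They rest on exponential decay of the derivatives of the Kolmogorov solution, which fails near a saddle. The recent nonconvex estimates of \cite{YWLK} concern Langevin dynamics, whose noise does not vanish with the step size. To our knowledge, neither the order nor the time range of \eqref{eq:old} has been improved for the full SGA method.

\subsection{Main results}
We construct a diffusion $\mb X(t)$ on $\St$ and a matrix $\mb V(t)$, obtained from $\mb X$ by solving a linear ODE; see \eqref{eq:SDE} and \eqref{eq:V}. If $\mb W(0)$ is uniformly distributed on $\St$, then for every sufficiently smooth $\vp$,
\begin{equation}\label{eq:new}
\sup_{k\geq0}\Big(|\E\vp(\mb Q(k))-\E\vp(\mb X(k\eta))|+|\E\vp(\mb W(k))-\E\vp(\mb V(k\eta))|\Big)\leq C(\vp)\,\eta^2 .
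\end{equation}
If $\vp$ does not depend on the signs of the columns, the same bound holds for every smooth initial density and for almost every deterministic initial frame. On bounded time intervals it holds for all initial frames and all $\vp\in C_b^4$, which is the setting of \eqref{eq:old}. See Theorem \ref{thm:main}.

No nondegeneracy of the noise is assumed. Moreover, only the $p$ largest eigenvalues of $\mb A$ must be simple. This includes spiked models, where $\lambda_{p+1}=\dots=\lambda_n$. For $n\geq p+2$ the saddles of such a model are not isolated, so its mean flow is not Morse--Smale.

The result is sharp in two respects. When the noise is skewed, no small-noise diffusion with uniformly regular coefficients has error $o(\eta^2)$; see Theorem \ref{thm:lower}. When neither $\vp$ nor the initial law is symmetric under sign changes, our bound holds for $k\eta\leq e^{c/\eta}$, but the error can eventually be of order one; see Section \ref{sec:example}.

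Several tools come from earlier work. The telescoping comparison of semigroups is that of \cite{FLL,LL23}, and the remainder formula that needs only four derivatives follows \cite{LW}. As in \cite{GKR}, we drive the SDE by the centered random vector field, which avoids a matrix square root. Sobolev estimates in invariant cones were developed for hyperbolic maps in \cite{BT,FRS}. Related estimates were used for small noise in \cite{DZ} and for Morse--Smale gradient flows in \cite{DR}. Our cones are explicit and contain neutral directions, so we prove the estimates we need. The change of measure in Section \ref{sec:large} is the usual one from large deviation lower bounds \cite{FW}.

\section{Preliminaries}
For a symmetric matrix $\mb S$, let $\cU(\mb S)$ be the upper triangular matrix with $\cU(\mb S)+\cU(\mb S)^T=2\mb S$. In matrix form, \eqref{eq:SGA} is
\[
\mb W(k)=\mb W(k-1)+\eta\,\mb G(\mb x(k)\mb x(k)^T,\mb W(k-1)),\qquad \mb G(\mb S,\mb W):=\mb{SW}-\mb W\cU(\mb W^T\mb{SW}).
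\]
A matrix $\mb W$ of rank $p$ has a unique factorization $\mb{QR}$ with $\mb Q\in\St$ and $\mb R$ upper triangular with positive diagonal. We write $\mb Q=\qf(\mb W)$. Since $\mb Q^T\dd\mb Q$ is skew-symmetric, the differential of $\qf$ at a point $\mb Q\in\St$ is
\[
\Pi_{\mb Q}(\mb M)=\mb M-\tfrac12\mb Q\,\cU(\mb Q^T\mb M+\mb M^T\mb Q).
\]
The group $GL_n(\R)$ acts transitively on $\St$ by $(\mb g,\mb Q)\mapsto\qf(\mb{gQ})$. A matrix $\mb M\in\R^{n\times n}$ generates the vector field $\mb M^\#(\mb Q)=\Pi_{\mb Q}(\mb{MQ})$, which we also regard as a differential operator. For symmetric $\mb S$ we have $\mb S^\#=\mb G(\mb S,\cdot)$. Hence the flow of $\mb G(\mb S,\cdot)$ on $\St$ is the well-known QR flow $\mb Q\mapsto\qf(e^{t\mb S}\mb Q)$; compare \cite{LL22}.

For $\mb Q\in\St$ and $\mb Z$ in the space $\mathrm{Sym}_p$ of symmetric $p\times p$ matrices, define
\begin{align}
\mb N_{\mb x}(\mb Q)&:=\Pi_{\mb Q}\Big(\mb x\mb x^T\mb Q\big[\cU(\mb Q^T\mb x\mb x^T\mb Q)-\tfrac12|\mb x|^2\mb I\big]\Big),\qquad \mb N:=\E\mb N_{\mb x},\label{eq:N}\\
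\mb H(\mb Q,\mb Z)&:=-\cU(\mb Q^T\mb{AQ})^T\mb Z-\mb Z\,\cU(\mb Q^T\mb{AQ})+\E\big[\mb G(\mb x\mb x^T,\mb Q)^T\mb G(\mb x\mb x^T,\mb Q)\big].\label{eq:H}
\end{align}
Both $\mb N$ and $\mb H$ are polynomials, determined by the second and fourth moments of $\mb x$.

\subsection{Notations and assumptions}
Throughout, $n\geq2$, $1\leq p\leq n$, and in a suitable orthonormal basis $\mb e_1,\dots,\mb e_n$,
\begin{equation}\label{eq:ass}
|\mb x|\leq M,\qquad \mb A=\mathrm{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1>\dots>\lambda_p>\lambda_{p+1}\geq\dots\geq\lambda_n>0 .
\end{equation}
For $p=n$ the last condition reads $\lambda_1>\dots>\lambda_n>0$. Let $\gamma$ be the minimum of $\lambda_n$ and all nonzero numbers $|\lambda_i-\lambda_j|$. The Euclidean and Frobenius norms are both written $|\cdot|$.

The initial frame $\mb W(0)\in\St$ is independent of the samples and of all Brownian motions. Let $\Delta_j$ denote the leading principal minor of order $j$, and put
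\[
\Sigma:=\{\mb Q\in\St:\Delta_1(\mb Q)\cdots\Delta_p(\mb Q)=0\}.
\]
This is a closed null set. A probability measure on $\St$ is \emph{admissible} if its restriction to some neighborhood of $\Sigma$ has a $C^\infty$ density, possibly zero. The uniform distribution is admissible, and so is every point mass outside $\Sigma$.

The letter $\sigma$ denotes a diagonal $p\times p$ matrix with diagonal entries $\pm1$. It acts by $\mb W\mapsto\mb W\sigma$ and by $(\mb Q,\mb Z)\mapsto(\mb Q\sigma,\sigma\mb Z\sigma)$. A function or measure is \emph{even} if it is invariant under all these maps.

The constants $C,c>0$ may change from line to line. They may depend on $p$ and on the laws of $\mb x$ and $\mb W(0)$, but never on $\eta$ or $k$. The proofs of Lemmas \ref{lmm:stability} and \ref{lmm:noise} are in Section \ref{sec:appendix}.

\section{Diffusion approximation of the SGA method}
\subsection{The semigroup}
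Put $\mb Z=(\mb W^T\mb W-\mb I)/\eta$, $\mb y=\mb W^T\mb x$ and $\mb U=\cU(\mb y\mb y^T)$. One step of \eqref{eq:SGA} sends $\mb W$ to $\mb W'=\mb W(\mb I-\eta\mb U)+\eta\mb x\mb y^T$. Expanding $\mb W'^T\mb W'$ and using $\mb U+\mb U^T=2\mb y\mb y^T$, we obtain
\begin{equation}\label{eq:Z}
\begin{aligned}
\mb Z'&=(\mb I-\eta\mb U)^T\mb Z(\mb I-\eta\mb U)+\eta\mb F,\\
\mb F&:=(\mb U-\mb y\mb y^T)^T(\mb U-\mb y\mb y^T)+(|\mb x|^2-|\mb y|^2)\mb y\mb y^T .
\end{aligned}
\end{equation}
This recursion has a bounded invariant set that does not depend on $\eta$.

\begin{lemma}\label{lmm:stability}
(stability for all time) Let $\mb J=\mathrm{diag}(1,2,\dots,p)$ and
\[
\cZ:=\{\mb Z\in\mathrm{Sym}_p:-8M^2\mb J\preceq\mb Z\preceq8M^2\mb J\}.
\]
\begin{enumerate}[(i)]
\item If $\eta\leq(16pM^2)^{-1}$, $|\mb x|\leq M$ and $\mb Z\in\cZ$, then $\mb Z'\in\cZ$. In particular, every $\mb W(k)$ has rank $p$, and $\mb W(k)^T\mb W(k)-\mb I$ has operator norm at most $8pM^2\eta$.
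\item For every continuous path $\mb X(t)$ in $\St$, the set $\cZ$ is forward invariant under $\dot{\mb Y}=\mb H(\mb X,\mb Y)$.
\end{enumerate}
\end{lemma}

We use $z=(\mb Q,\mb Z)$ as the state, where $\mb Q=\qf(\mb W)$. Then $\mb W=\mb{QR}$, where $\mb R$ is the upper Cholesky factor of $\mb I+\eta\mb Z$. Thus
\begin{equation}\label{eq:R}
\mb R=\mb I+\tfrac\eta2\cU(\mb Z)+O(\eta^2).
\end{equation}
Write one step as $(\mb Q',\mb Z')=\Theta_{\eta,\mb x}(\mb Q,\mb Z)$. By \eqref{eq:Z}, for bounded $\mb Z$ this map is jointly smooth in all variables near $\eta=0$, and $\Theta_{0,\mb x}$ is the identity.

\begin{lemma}\label{lmm:decouple}
(decoupling) Uniformly for bounded $\mb Z$,
\[
\mb Q'=\qf(e^{\eta\mb x\mb x^T}\mb Q)+\eta^2\mb N_{\mb x}(\mb Q)+O(\eta^3),\qquad \E\mb Z'=\mb Z+\eta\mb H(\mb Q,\mb Z)+O(\eta^2).
\]
\end{lemma}
\begin{proof}
Right multiplication by an upper triangular matrix with positive diagonal does not change $\qf$. Hence $\mb Q'$ is the orthonormal factor of
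\begin{align*}
\mb W'(\mb I-\eta\mb U)^{-1}\mb R^{-1}&=\mb Q+\eta\mb x\mb x^T\mb Q(\mb I-\eta\mb{RUR}^{-1})^{-1}\\
&=\mb Q+\eta\mb x\mb x^T\mb Q+\eta^2\mb x\mb x^T\mb Q\,\cU(\mb Q^T\mb x\mb x^T\mb Q)+O(\eta^3).
\end{align*}
Comparing this with $e^{\eta\mb x\mb x^T}\mb Q=\mb Q+(\eta+\frac12\eta^2|\mb x|^2)\mb x\mb x^T\mb Q+O(\eta^3)$ gives the first formula. The second follows from \eqref{eq:Z}, because at $\mb W=\mb Q$ we have $\mb F=(\mb x\mb y^T-\mb{QU})^T(\mb x\mb y^T-\mb{QU})$.
\end{proof}

It is convenient to work on a closed manifold. For $\mb Z\in\mathrm{Sym}_p$ and $\overline{\mb U}=\cU(\mb Q^T\mb{AQ})$,
\begin{equation}\label{eq:coercive}
\langle\mb Z,\overline{\mb U}^T\mb Z+\mb Z\overline{\mb U}\rangle=2\tr(\mb Z^2\mb Q^T\mb{AQ})\geq2\lambda_n|\mb Z|^2 .
\end{equation}
So we can fix $r$ such that $\cZ\subset\{|\mb Z|\leq r\}$ and $\langle\mb Z,\mb H(\mb Q,\mb Z)\rangle<0$ whenever $|\mb Z|\geq r$. Put
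\[
\cK_a:=\St\times\{|\mb Z|\leq ar\}.
\]
Let $\beta(\mb Z)\in[0,1]$ be a smooth function of $|\mb Z|$ that equals $1$ near $\{|\mb Z|\leq5r\}$ and vanishes for $|\mb Z|\geq6r$. We replace $\Theta_{\eta,\mb x}(z)$ by $\Theta_{\eta\beta(\mb Z),\mb x}(z)$, keeping the notation, and make the entries of $\mb Z$ periodic with period $20r$. For small $\eta$ we obtain a smooth family of diffeomorphisms of a closed manifold $\cM$, the product of $\St$ and a torus. We give $\cM$ the product metric and write $d=\dim\cM$. By Lemma \ref{lmm:stability}, this modification does not affect the SGA chain. Its semigroup is $S^k$, where
\[
Su(z):=\E u(\Theta_{\eta,\mb x}(z)).
\]

\subsection{The diffusion approximation}
\subsubsection{The SDE on the Stiefel manifold}
Choose a basis $(\ell_\alpha)$, orthonormal in $L^2(\P)$, of the span of the entries of $\mb x\mb x^T-\mb A$. Then
\begin{equation}\label{eq:KL}
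\mb x\mb x^T=\mb A+\sum_\alpha\ell_\alpha(\mb x)\mb A_\alpha,\qquad\E\ell_\alpha=0,
\end{equation}
with finitely many symmetric matrices $\mb A_\alpha=\E[\ell_\alpha\mb x\mb x^T]$. Let $B_\alpha$ be independent standard Brownian motions. We consider the Stratonovich system
\begin{equation}\label{eq:SDE}
\begin{aligned}
\dd\mb X&=\big[\mb G(\mb A,\mb X)+\eta\mb N(\mb X)\big]\dd t+\sqrt\eta\sum_\alpha\mb G(\mb A_\alpha,\mb X)\circ\dd B_\alpha,&\quad\mb X(0)&=\mb W(0),\\
\dd\mb Y&=\mb H(\mb X,\mb Y)\,\dd t,&\mb Y(0)&=\mb 0,
\end{aligned}
\end{equation}
and set
\begin{equation}\label{eq:V}
\mb V(t):=\mb X(t)\big(\mb I+\tfrac\eta2\cU(\mb Y(t))\big).
\end{equation}
The vector fields in the first equation are tangent to $\St$ and do not involve $\mb Y$. Thus $\mb X$ is by itself a diffusion on $\St$. By Lemma \ref{lmm:stability}, $\mb Y(t)\in\cZ$ for all $t$. Since $\cU(\sigma\mb S\sigma)=\sigma\cU(\mb S)\sigma$, both the chain and \eqref{eq:SDE} commute with sign changes.

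\subsubsection{The Kolmogorov operator and the truncation error}
Multiplying each vector field in \eqref{eq:SDE} by $\beta$ gives an SDE on $\cM$. It generates a stochastic flow of diffeomorphisms \cite{Ku}. Its generator is $\cL=\cL_0+\eta\cL_1$, where on $\cK_5$
\[
\cL_0=\mb A^\#+\mb H\cdot\nabla_{\mb Z},\qquad\cL_1=\mb N\cdot\nabla_{\mb Q}+\frac12\sum_\alpha(\mb A_\alpha^\#)^2 .
\]
Let $\phi_t$ be the flow of $\cL_0$. For $1\leq a\leq5$, the set $\cK_a$ is forward invariant under $\phi_t$ and under the SDE.

\begin{lemma}\label{lmm:noise}
(small noise) Let $\Psi_k$ be either $\Theta_{\eta,\mb x(k)}\circ\dots\circ\Theta_{\eta,\mb x(1)}$ or the stochastic flow at time $k\eta$. In the second case $k$ need not be an integer. Fix $\tau,\epsilon>0$ and integers $m,q\geq1$. For small $\eta$:
\begin{enumerate}[(i)]
\item $\E\dist_{C^m}(\Psi_k,\phi_{k\eta})^{2q}\leq C\eta^q$ for $k\eta\leq\tau$;
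\item $\P(\dist(\Psi_kz,\phi_{k\eta}z)>\epsilon)\leq Ce^{-c/\eta}$ for $k\eta\leq\tau$ and $z\in\cM$;
\item $\E\|u\circ\Psi_k\|_{C^m}^2\leq Ce^{Ck\eta}\|u\|_{C^m}^2$ for all $k\geq0$.
\end{enumerate}
\end{lemma}

We say that a function on $\cM$ has \emph{type $2$} if on $\cK_5$ it depends only on $\mb Q$. Every function has \emph{type $1$}. Since $\mb X$ is autonomous, $e^{t\cL}$ preserves the type.

\begin{lemma}\label{lmm:trunc}
(truncation error) For $j=1,2$ there is a random pair $(D,h)$ such that, for all $u\in C^{j+2}(\cM)$ of type $j$,
\begin{equation}\label{eq:trunc}
(S-e^{\eta\cL})u=\eta^{j+1}\,\E[(Du)\circ h]\qquad\text{on }\cK_1 .
\end{equation}
Here $D$ is a differential operator of order at most $j+2$ with $D1=0$. Its coefficients lie in a bounded subset of $C^\infty$ that is independent of $\eta$. The map $h$ is either $\Theta_{\theta,\mb x}$ or the stochastic flow at time $\theta$, with an independent random $\theta\in[0,\eta]$.
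\end{lemma}
\begin{proof}
By \eqref{eq:KL}, $\E[((\mb x\mb x^T)^\#)^2]=(\mb A^\#)^2+\sum_\alpha(\mb A_\alpha^\#)^2$. Together with Lemma \ref{lmm:decouple}, this shows that the Taylor polynomial of degree $j$ of $\theta\mapsto\E u\circ\Theta_{\theta,\mb x}$ on $\cK_1$ is
\[
u+\theta\cL_0u\quad(j=1),\qquad u+\theta\cL_0u+\theta^2(\cL_1+\tfrac12\cL_0^2)u\quad(j=2).
\]
The derivative $\partial_\theta^{j+1}(u\circ\Theta_{\theta,\mb x})$ equals $(D_{\theta,\mb x}u)\circ\Theta_{\theta,\mb x}$, for a smooth family of operators of order at most $j+1$ that annihilate constants. So the integral remainder at $\theta=\eta$ has the form of the right side of \eqref{eq:trunc}.

For the diffusion, repeated use of Dynkin's formula gives the two identities
\begin{align*}
e^{\eta\cL}u&=u+\eta\cL_0u+\int_0^\eta e^{\theta\cL}\big[\eta\cL_1+(\eta-\theta)\cL\cL_0\big]u\,\dd\theta,\\
e^{\eta\cL}u&=u+\eta\cL u+\tfrac{\eta^2}2\cL_0^2u+\int_0^\eta e^{\theta\cL}\big[\eta(\eta-\theta)(\cL_0\cL_1+\cL_1\cL)+\tfrac12(\eta-\theta)^2\cL\cL_0^2\big]u\,\dd\theta .
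\end{align*}
We use the first for $j=1$ and the second for $j=2$. The polynomial parts agree with those of the chain. The difference of the two remainders becomes a single expectation if we select one of them with probability $1/2$ and absorb the sign and the constants into $D$.
\end{proof}

\subsubsection{Second-order diffusion approximation}
Define the weak error
\[
\mathcal E_k(\vp):=|\E\vp(\mb Q(k))-\E\vp(\mb X(k\eta))|+|\E\vp(\mb W(k))-\E\vp(\mb V(k\eta))| .
\]

\begin{theorem}\label{thm:main}
(second-order diffusion approximation) Assume \eqref{eq:ass}.
\begin{enumerate}[(i)]
\item For every $\tau>0$ there are $C,\eta_0>0$, independent of the law of $\mb W(0)\in\St$, such that $\mathcal E_k(\vp)\leq C\|\vp\|_{C^4}\eta^2$ for $\vp\in C_b^4(\R^{n\times p})$, $\eta\leq\eta_0$ and $k\eta\leq\tau$.
\end{enumerate}
Suppose in addition that the law of $\mb W(0)$ is admissible. Then there are an integer $s$ and constants $C,c,\eta_0>0$ such that the following hold for $\vp\in C_b^s(\R^{n\times p})$ and $\eta\leq\eta_0$.
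\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item If $\vp$ is even, or if the law of $\mb W(0)$ is even, then
\[
\sup_{k\geq0}\mathcal E_k(\vp)\leq C\|\vp\|_{C^s}\,\eta^2 .
\]
\item Without either symmetry, $\mathcal E_k(\vp)\leq C\|\vp\|_{C^s}\eta^2$ for $k\eta\leq e^{c/\eta}$.
\end{enumerate}
\end{theorem}

The uniform distribution is admissible and even, so (ii) contains \eqref{eq:new}.

\begin{proof}[Proof of (i)]
Let $\rho_0$ be the law of $(\mb W(0),\mb 0)$ on $\cM$, and write $\langle\rho,u\rangle=\int u\,\dd\rho$. Put
\[
e_k(u):=\langle\rho_0,S^ku-e^{k\eta\cL}u\rangle,\qquad\vp_0:=\vp(\mb Q),\qquad\vp_1:=\tfrac12\beta(\mb Z)\langle\nabla\vp(\mb Q),\mb Q\,\cU(\mb Z)\rangle .
\]
Both $\mb Z(k)$ and $\mb Y(t)$ stay in $\cZ$. Hence \eqref{eq:R}, \eqref{eq:V} and Taylor's formula give, for all $k$,
\begin{equation}\label{eq:reduce}
\mathcal E_k(\vp)\leq2|e_k(\vp_0)|+\eta|e_k(\vp_1)|+C\|\vp\|_{C^2}\eta^2 .
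\end{equation}
Let $u$ have type $j$. Since $S^k-e^{k\eta\cL}=\sum_{i<k}S^i(S-e^{\eta\cL})e^{(k-1-i)\eta\cL}$ and the chain stays in $\cK_1$, Lemma \ref{lmm:trunc} yields
\begin{equation}\label{eq:tele}
e_k(u)=\eta^{j+1}\sum_{i=0}^{k-1}\E\big\langle(h\circ\Psi_i)_*\rho_0,\,D(u\circ\widetilde\Psi_{k-1-i})\big\rangle .
\end{equation}
Here $\Psi$ is the flow of the chain, $\widetilde\Psi$ is the flow of the SDE, and $\Psi$, $\widetilde\Psi$, $(D,h)$ are independent. For $k\eta\leq\tau$, Lemma \ref{lmm:noise}(iii) bounds each expectation by $C\|u\|_{C^{j+2}}$. Therefore $|e_k(u)|\leq C\|u\|_{C^{j+2}}\eta^j$. As $\vp_0$ has type $2$, the claim follows from \eqref{eq:reduce}.
\end{proof}

Parts (ii) and (iii) are proved in the next two sections, where the initial law is admissible.

\begin{remark}
Theorem \ref{thm:main} is consistent with \cite[Lemma 3.6]{LL23}, because $\mb V(t)$ leaves $\St$. The constants in (ii) and (iii) are not explicit and may depend on $n$. For a deterministic initial frame in $\Sigma$ we claim only (i).
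\end{remark}

\section{Passing the saddles: exponential decay of the truncation errors}\label{sec:saddle}
We show that the terms of \eqref{eq:tele} decay exponentially away from the two ends of the sum.

\subsection{The mean flow}
Let $\mathcal D=\{(\mb Q,\mb Z)\in\cK_4:\mb Q\notin\Sigma\}$ and $\mb Q_\sigma=[\mb e_1,\dots,\mb e_p]\sigma$. By \eqref{eq:coercive}, $\mb H(\mb Q_\sigma,\cdot)$ has a unique zero $\mb Z_\sigma$. The points $z_\sigma=(\mb Q_\sigma,\mb Z_\sigma)\in\cK_1$ are equilibria of $\phi_t$.

\begin{lemma}\label{lmm:sinks}
(sinks) The equilibria $z_\sigma$ are linearly stable. As $t\to\infty$, $\min_\sigma\dist(\phi_tz,z_\sigma)$ and $\dd\phi_t(z)$ tend to zero uniformly on compact subsets of $\mathcal D$. For every neighborhood $\mathcal O$ of $\{z_\sigma\}_\sigma$, the set $\{z\in\cK_4:\phi_tz\notin\mathcal O\}$ has volume at most $Ce^{-ct}$.
\end{lemma}
\begin{proof}
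Suppose that $|\Delta_j(\mb Q)|\geq\delta>0$ for all $j$. Gaussian elimination gives $\mb Q=\mb{LT}$, where $\mb L\in\R^{n\times p}$ is lower trapezoidal with unit diagonal and $\mb T$ is upper triangular. For $i>j$, the entry $L_{ij}$ is a minor of $\mb Q$ divided by $\Delta_j(\mb Q)$. Thus $|L_{ij}|\leq1/\delta$.

Write $\phi_tz=(\mb Q_t,\mb Z_t)$, and let $\sigma$ record the signs of the diagonal of $\mb T$. Then $\mb Q_t=\qf(\mb L_t)\sigma$, where $(\mb L_t)_{ij}=e^{(\lambda_i-\lambda_j)t}L_{ij}$. By \eqref{eq:ass} and \eqref{eq:coercive},
\[
|\mb Q_t-\mb Q_\sigma|\leq Ce^{-\gamma t}/\delta,\qquad\frac{\dd}{\dd t}|\mb Z_t-\mb Z_\sigma|\leq-2\lambda_n|\mb Z_t-\mb Z_\sigma|+C|\mb Q_t-\mb Q_\sigma| .
\]
In the coordinates $(\mb L,\mb Z)$, the linearization at $z_\sigma$ is block triangular with stable diagonal blocks. This proves the first two statements.

Now take $\delta=e^{-\gamma t/4}$ and use the two inequalities on $[t/2,t]$. For large $t$ they show that $\phi_tz\in\mathcal O$, unless $|\Delta_j(\mb Q)|<\delta$ for some $j$. Each $\Delta_j$ is real analytic and does not vanish identically on any component of the compact manifold $\St$. Hence $\{|\Delta_j|<\delta\}$ has volume at most $C\delta^c$.
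\end{proof}

A diffeomorphism $f$ transports a covector $\omega$ at $z$ to the covector $\omega\circ\dd f(z)^{-1}$ at $f(z)$. We write $\omega_t$ for the transport by $\phi_t$. We also write $\omega=(\xi,\zeta)$, where $\xi$ is dual to $\mb Q$ and $\zeta$ is dual to $\mb Z$.

\begin{lemma}\label{lmm:cones}
(invariant cones) There are continuous seminorms $|\cdot|_\pm$ on the fibers of $T^*\cM$ whose sum is a norm, with $|(0,\zeta)|_-=0$, such that for $\omega$ over $\cK_4$ and $t\geq0$,
\begin{equation}\label{eq:cones}
|\omega_t|_+\geq|\omega|_+,\qquad|\omega_t|_-\leq e^{-\gamma t}|\omega|_-+\tfrac12|\omega_t|_+ .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mb E_{ij}=\mb e_i\mb e_j^T$ and $\mu_{ij}=\xi(\mb E_{ij}^\#)$. The fields $\mb E_{ij}^\#$ span the tangent spaces of $\St$, so $\mu$ determines $\xi$. The pullback of $\mb M^\#$ by the flow of $\mb A^\#$ is $(e^{-t\mb A}\mb Me^{t\mb A})^\#$. Hence $[\mb A^\#,\mb E_{ij}^\#]=(\lambda_j-\lambda_i)\mb E_{ij}^\#$.

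For every vector field $v$ we have $\frac{\dd}{\dd t}\omega_t(v)=\omega_t([\cL_0,v])$. Therefore
\[
\dot\mu_{ij}=(\lambda_j-\lambda_i)\mu_{ij}-\langle\zeta,\mb E_{ij}^\#\mb H\rangle,\qquad\dot\zeta=\overline{\mb U}\zeta+\zeta\overline{\mb U}^T .
\]
Let $\mu^+$ collect the entries with $\lambda_j\geq\lambda_i$, and $\mu^-$ the others. By \eqref{eq:coercive}, there is $C_1>0$ such that for almost every $t$,
\[
\frac{\dd}{\dd t}|\zeta|\geq2\gamma|\zeta|,\qquad\frac{\dd}{\dd t}|\mu^+|\geq-C_1|\zeta|,\qquad\frac{\dd}{\dd t}|\mu^-|\leq-\gamma|\mu^-|+C_1|\zeta| .
\]
Set $|\omega|_+=|\mu^+|+(2C_1/\gamma)|\zeta|$ and $|\omega|_-=|\mu^-|$. Then $|\omega_t|_+$ is nondecreasing, and $\frac{\dd}{\dd t}|\omega_t|_-\leq-\gamma|\omega_t|_-+\frac\gamma2|\omega_t|_+$. Integration gives \eqref{eq:cones}.
\end{proof}

We now fix the objects used in the rest of the proof. Choose $\varrho>0$ so that the closed ball of radius $3\varrho$ about each $z_\sigma$ lies in $\mathcal D\cap\cK_2$ and in the basin of $z_\sigma$. Let $\cB_\sigma(a)$ be the open ball of radius $a\varrho$ about $z_\sigma$, and let $\cB(a)=\bigcup_\sigma\cB_\sigma(a)$. We omit $a$ when $a=1$. Fix smooth cutoffs $\psi,\chi$ with values in $[0,1]$ such that
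\[
\psi=1\text{ on }\cB(\tfrac12),\quad\operatorname{supp}\psi\subset\cB,\qquad\chi=1\text{ near }\cK_2,\quad\operatorname{supp}\chi\subset\operatorname{int}\cK_3 .
\]
By admissibility, $\rho_0$ is a sum $\rho'+\rho''$ of nonnegative measures, where $\rho'$ has a smooth density on $\St\times\{\mb 0\}$ and $\rho''$ has compact support in $\mathcal D$. Let $\cC\subset\mathcal D$ be a compact set containing $\cB(3)$ and a neighborhood of the closure of the forward orbit of $\operatorname{supp}\rho''$.

For $\omega\neq0$ put $\kappa(\omega)=|\omega|_-/|\omega|_+\in[0,\infty]$. Choose $T$ so large that for all $t\geq T$,
\begin{equation}\label{eq:T}
\phi_t(\cK_4)\subset\operatorname{int}\cK_2,\qquad\phi_t(\cC)\subset\cB(\tfrac14),\qquad\|\dd\phi_t\|\leq\tfrac14\ \text{ on }\cC,
\end{equation}
and for all $\omega\neq0$ over $\cK_4$,
\begin{align}
\kappa(\omega)\leq5&\ \Longrightarrow\ \kappa(\omega_t)<4\ \text{ and }\ |\omega|<C|\omega_t|,\label{eq:plus}\\
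\kappa(\omega_t)\geq1&\ \Longrightarrow\ \kappa(\omega)>2\ \text{ and }\ |\omega_t|<\tfrac12|\omega|.\label{eq:minus}
\end{align}
Here \eqref{eq:plus}, with $C$ independent of $t$, is immediate from \eqref{eq:cones}. For \eqref{eq:minus}, note that $\kappa(\omega_t)\geq1$ and \eqref{eq:cones} imply $|\omega|_+\leq|\omega_t|_+\leq|\omega_t|_-\leq2e^{-\gamma t}|\omega|_-$.

Below, $\cV$ is a $C^\infty$-neighborhood of $\phi_T$ among the diffeomorphisms of $\cM$, which we shrink finitely many times. For $f_1,f_2,\ldots\in\cV$ we write $F_l=f_l\circ\dots\circ f_1$ and $F_0=\mathrm{id}$. We may assume that each $f\in\cV$ maps $\cK_4$ into $\cK_2$, maps $\cC$ into $\cB(\frac12)$, and has $\|\dd f\|\leq\frac12$ on $\cC$. If $\cV$ is also bounded in $C^s$, then
\begin{equation}\label{eq:contract}
\sup_{\cC}\|\nabla^iF_l\|\leq C2^{-l},\qquad1\leq i\leq s .
\end{equation}
Indeed, $\nabla^iF_{l+1}$ is the sum of $\dd f_{l+1}\nabla^iF_l$ and terms that contain at least two lower derivatives of $F_l$. By induction on $i$, these terms are $O(4^{-l})$.

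\subsection{Regularity in cones}
We use the calculus of classical pseudodifferential operators on $\cM$ \cite[Section 18.1]{Ho}, in the following form.
\begin{enumerate}[(a)]
\item Conjugation by a diffeomorphism preserves the operators of order $s$. It transports their principal symbols and microsupports in the same way as covectors.
\item Let $\sP,\sP'$ have order $s$ and principal symbols $\mathsf p,\mathsf p'$. Suppose that $\sP$ is elliptic on the microsupport of $\sP'$ and that $|\mathsf p'|\leq\theta|\mathsf p|$, with $\theta>0$. Then
\[
\|\sP'v\|_{L^2}\leq2\theta\|\sP v\|_{L^2}+C\|v\|_{H^{-d}}
\]
whenever the right side is finite.
\end{enumerate}
For (b), a microlocal parametrix gives $\sP'=\sE'\sP$ modulo a smoothing operator, where $\sE'$ has order zero and principal symbol bounded by $\theta$. Then $4\theta^2-\sE'^*\sE'$ has a square root modulo a smoothing operator, which gives the inequality.

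We apply these facts to operators conjugated by a diffeomorphism $f$, with strict inclusions between the cones involved. The constants are uniform when $f$ ranges over a $C^\infty$-bounded set that is $C^1$-close to a given diffeomorphism. They are therefore uniform on some $C^\infty$-neighborhood of it: otherwise they would be unbounded along a sequence that converges in $C^\infty$.

Let $\sP_+^s$ and $\sP_-^s$ be operators of order $s$ with principal symbols $\chi_\pm(\omega)|\omega|^s$. Here $\chi_\pm$ are fixed smooth functions, homogeneous of degree zero, with values in $[0,1]$. We require that
\begin{itemize}
\item $\chi_+=1$ on $\{\kappa\leq4\}$ over $\cK_3$, and $\sP_+^s$ is microsupported in $\{\kappa\leq5\}$ over $\cK_4$;
\item $\chi_-=1$ on $\{\kappa\geq2\}$ over $\cK_3$, and $\sP_-^s$ is microsupported in $\{\kappa\geq1\}$ over $\cK_4$.
\end{itemize}
In the next three lemmas, $\rho$ is a finite nonnegative measure supported in $\cK_2$, with mass $|\rho|$. The Sobolev embedding gives $\|\rho\|_{H^{-d}}\leq C|\rho|$.

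\begin{lemma}\label{lmm:forward}
(regularity of measures) There are $s_0\geq4$, $C_0\geq1$ and $\cV$ such that, with $\sP_-=\sP_-^{s_0}$,
\begin{equation}\label{eq:LY}
\|\sP_-((1-\psi)f_*\rho)\|_{L^2}\leq\tfrac12\|\sP_-\rho\|_{L^2}+C_0|\rho|\qquad\text{for }f\in\cV .
\end{equation}
Put $\|\rho\|_*:=\|\sP_-\rho\|_{L^2}+|\rho|$. There is a $C^\infty$-neighborhood $\cV_0$ of $\{\phi_t:0\leq t\leq T\}$ such that for $f\in\cV_0$,
\[
\|f_*\rho'\|_*\leq C,\qquad\operatorname{supp}f_*\rho'\subset\cK_2,\qquad\operatorname{supp}f_*\rho''\subset\cC .
\]
\end{lemma}
\begin{proof}
Since $\rho=\chi\rho$, the distribution on the left of \eqref{eq:LY} is $f_*\sP'\rho$, where $\sP'=f_*^{-1}\sP_-(1-\psi)f_*\chi$. By compactness, \eqref{eq:minus} persists for $f$ close to $\phi_T$. By (a), $\sP'$ is then microsupported in $\{\kappa>2\}$ over $\cK_3$, and its principal symbol is at most $2^{-s_0}|\omega|^{s_0}$. The norm of $f_*$ on $L^2$ is at most a constant $J$ independent of $s_0$. If $2J2^{-s_0}\leq\frac12$, then (b) gives \eqref{eq:LY}.

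The wavefront set of $\rho'$ lies in the conormal bundle $\{\mb Z=\mb 0,\ \xi=0\}$. By \eqref{eq:cones}, every $\phi_t$ with $t\geq0$ transports this bundle into $\{\kappa\leq\frac12\}$. So for $f$ in a small $\cV_0$, the microsupport of $f_*^{-1}\sP_-f_*$ lies in a fixed closed cone that misses the bundle. Apply (b) with an operator $\sP$ that is elliptic on this cone and for which $\sP\rho'$ is smooth. This bounds $\|f_*\rho'\|_*$. The statements on supports follow from the invariance of $\cK_1$ and the choice of $\cC$.
\end{proof}

When $\mb A$ has repeated eigenvalues, covectors with $\kappa\leq5$ need not expand, so the same argument gives no contraction for functions. By \eqref{eq:plus}, however, these covectors shrink at most by a bounded factor. This gives a growth rate that is independent of the Sobolev order, and interpolation makes that rate arbitrarily small.

\begin{lemma}\label{lmm:pair}
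(pairing) For every $\epsilon>0$ there are $s$ and $\cV$ with the following property. Let $D$ range over a $C^\infty$-bounded family of differential operators of order at most $4$. For $f_1,\dots,f_l\in\cV$ and $\|u\|_{C^s}\leq1$,
\[
|\langle\rho,D(u\circ F_l)\rangle|\leq Ce^{\epsilon l}\,\|\rho\|_*\,\|\chi\cdot(u\circ F_l)\|_{L^2}^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $s$ be a positive integer, let $f$ be close to $\phi_{sT}$, and write $f^*v=v\circ f$. By \eqref{eq:T} and \eqref{eq:plus}, the operator $(f^*)^{-1}\sP_+^sf^*$ is microsupported in $\{\kappa<4\}$ over $\cK_2$. Its principal symbol is at most $C^s|\omega|^s$. The norm of $f^*$ on $L^2$ is at most $e^{Cs}$. In both bounds $C$ is independent of $s$. Thus (b) gives
\[
\|\sP_+^s(v\circ f)\|_{L^2}\leq e^{\Lambda s}\|\sP_+^sv\|_{L^2}+C_s\|v\|_{L^\infty},
\]
with $\Lambda\geq1$ independent of $s$. If $\cV$ is small enough, this inequality applies to any composition of $s$ elements of $\cV$. Divide $f_1,\dots,f_l$ into groups of $s$ maps, and absorb the last incomplete group into $u$. For $v=u\circ F_l$ we obtain
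\begin{equation}\label{eq:growth}
\|\sP_+^sv\|_{L^2}\leq C_se^{\Lambda l}.
\end{equation}

Choose $\sE$ of order zero, microsupported in $\{\kappa\leq4\}$, with $1-\sE$ microsupported in $\{\kappa\geq2\}$. Since $\chi=1$ near the support of $\rho$,
\[
\langle\rho,Dv\rangle=\langle\rho,\sE D(\chi v)\rangle+\langle(1-\sE)^*\chi\rho,D(\chi v)\rangle .
\]
By (b), $\|(1-\sE)^*\chi\rho\|_{H^4}\leq C\|\rho\|_*$. So the second term is at most $C\|\rho\|_*\|\chi v\|_{L^2}$. For the first term, (b) and \eqref{eq:growth} give
\[
\|\sE D(\chi v)\|_{H^{s-4}}\leq Ce^{\Lambda l},\qquad\text{while}\qquad\|\sE D(\chi v)\|_{H^{-4}}\leq C\|\chi v\|_{L^2}.
\]
Interpolation with $\vartheta=(d+4)/s$ bounds the $H^d$ norm by $Ce^{\vartheta\Lambda l}\|\chi v\|_{L^2}^{1-\vartheta}$. We pair this with $\rho\in H^{-d}$. Since $\|\chi v\|_{L^2}\leq C$, it remains to choose $s$ so that $\vartheta\leq\min(\frac12,\epsilon/\Lambda)$.
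\end{proof}

\subsection{Summation of the truncation errors}
\begin{lemma}\label{lmm:absorb}
(absorption) There are $c_1>0$ and $\cV$ such that for $l\geq1$ and $f_1,\dots,f_l\in\cV$,
\[
\|(1-\psi)(F_l)_*\rho\|_*\leq Ce^{-c_1l}\|\rho\|_*,\qquad\|\chi\cdot((1-\psi)\circ F_l)\|_{L^2}^2\leq Ce^{-c_1l}.
\]
\end{lemma}
\begin{proof}
Put $\rho^{(0)}=\rho$ and $\rho^{(l)}=(1-\psi)(F_l)_*\rho$ for $l\geq1$. Each $f_l$ maps $\operatorname{supp}\psi$ into $\{\psi=1\}$, so $\rho^{(l)}=(1-\psi)(f_l)_*\rho^{(l-1)}$. Let $a_l=\|\sP_-\rho^{(l)}\|_{L^2}$ and $m_l=|\rho^{(l)}|$. Then $m_l$ is nonincreasing, and \eqref{eq:LY} gives
\begin{equation}\label{eq:al}
a_l\leq2^{-l}a_0+2C_0m_0 .
\end{equation}
Apply Lemma \ref{lmm:pair} with all maps equal to $\phi_T$, with $D=1$, with $u$ a multiple of $1-\psi$, and with $\epsilon$ small. The volume bound of Lemma \ref{lmm:sinks} gives an integer $L\geq1$, independent of $\rho$, such that
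\[
\langle\rho,(1-\psi)\circ\phi_{LT}\rangle\leq\delta\|\rho\|_*,\qquad\delta:=(64C_0)^{-1}.
\]
Shrink $\cV$ so that $\|\psi\circ F_L-\psi\circ\phi_{LT}\|_{L^\infty}\leq\delta$. Then $m_L\leq2\delta(a_0+m_0)$. Together with \eqref{eq:al}, this yields
\[
a_L+8C_0m_L\leq\tfrac12a_0+2C_0m_0+\tfrac14(a_0+m_0)\leq\tfrac34(a_0+8C_0m_0).
\]
We iterate over groups of $L$ maps and use \eqref{eq:al} for the remaining maps. This proves the first inequality.

For the second, apply the first to the maps $f_2,\dots,f_l$ and the measure $(f_1)_*(\chi^2\,\mathrm{vol})$. This measure is supported in $\cK_2$, and its density is bounded in $C^{s_0}$ if $\cV$ is small.
\end{proof}

\begin{lemma}\label{lmm:key}
(decay at both ends) There are $s\geq4$, $\cV$ and $\cV_0$ with the following property. Let
\[
f=f_l\circ\dots\circ f_1\circ f_0,\qquad g=g_0\circ g_m\circ\dots\circ g_1,
\]
where $f_0,g_0\in\cV_0$ and all other maps lie in $\cV$. If $D$ is as in Lemma \ref{lmm:pair} and $D1=0$, then
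\[
|\langle f_*\rho_0,D(u\circ g)\rangle|\leq C(e^{-c_1l}+2^{-m})\|u\|_{C^s},\qquad f_*\rho_0(\cM\setminus\cB)\leq Ce^{-c_1l}.
\]
\end{lemma}
\begin{proof}
Use Lemma \ref{lmm:pair} with $\epsilon=c_1/8$, and take $\cV,\cV_0$ bounded in $C^s$. Shrinking $\cV$ does not change $c_1$. We absorb $g_0$ into $u$ and normalize so that $\|u\|_{C^s}\leq1$. Write $G_i=g_i\circ\dots\circ g_1$. We first claim that for $\rho\geq0$ supported in $\cK_2$,
\begin{equation}\label{eq:bounded}
|\langle\rho,D(u\circ G_m)\rangle|\leq C\|\rho\|_*\qquad\text{uniformly in }m .
\end{equation}
The functions $v_i=(1-\psi)\circ G_i$ decrease with $i$, and $1=\psi+\sum_{i<m}(v_i-v_{i+1})+v_m$. Therefore
\[
u\circ G_m=\psi\cdot(u\circ G_m)+\sum_{i=0}^mu_i\circ G_i,
\]
where $u_m=(1-\psi)u$ and, for $i<m$,
\[
u_i=(\psi\circ g_{i+1}-\psi)\cdot(u\circ g_m\circ\dots\circ g_{i+1}).
\]
For $i<m$, the map $g_{i+1}$ sends the support of $u_i$ into $\cB$. By \eqref{eq:contract}, the functions $\psi\cdot(u\circ G_m)$ and $u_i$ are bounded in $C^s$, uniformly in $i$ and $m$. Moreover, $|u_i\circ G_i|\leq v_i$. Lemmas \ref{lmm:pair} and \ref{lmm:absorb} now bound the left side of \eqref{eq:bounded} by $C\|\rho\|_*(1+\sum_ie^{\epsilon i-c_1i/4})$. This proves the claim.

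For $l\geq1$, split $f_*\rho_0$ into $(1-\psi)f_*\rho'$ and $\psi f_*\rho'+f_*\rho''$. By Lemmas \ref{lmm:forward} and \ref{lmm:absorb}, the first part has $\|\cdot\|_*$-norm at most $Ce^{-c_1l}$, and we apply \eqref{eq:bounded} to it. The second part has mass at most one and is supported in $\cB\subset\cC$. On $\cC$ we have $|D(u\circ G_m)|\leq C2^{-m}$, by \eqref{eq:contract} and $D1=0$. This gives both inequalities. For $l=0$, use instead the parts $f_*\rho'$ and $f_*\rho''$.
\end{proof}

Put $k_T=\lceil T/\eta\rceil$. A \emph{block} is the random map given by $k_T$ consecutive steps of either process, where one step of the SDE has duration $\eta$. Every $C^\infty$-neighborhood contains a $C^m$-ball for some $m$. By Lemma \ref{lmm:noise}(i), for every $q$, a block lies in $\cV$ with probability $1-O(\eta^q)$. A shorter run lies in $\cV_0$ with the same probability.

\begin{lemma}\label{lmm:log}
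(logarithmic times) For every $K>0$, small $\eta$ and $u$ of type $j$,
\[
|e_k(u)|\leq C_K\|u\|_{C^s}\,\eta^j\qquad\text{for }k\eta\leq K\log(1/\eta).
\]
\end{lemma}
\begin{proof}
Consider the $i$th term of \eqref{eq:tele}. Divide $\Psi_i$ into a short run followed by $l=\lfloor i/k_T\rfloor$ blocks, and merge $h$ with the last piece. Divide $\widetilde\Psi_{k-1-i}$ into $m=\lfloor(k-1-i)/k_T\rfloor$ blocks followed by a short run.

There are $O(\log(1/\eta))$ pieces, and $h$ is close to the identity in the sense of Lemma \ref{lmm:noise}(i). So for every $q$, Lemma \ref{lmm:key} applies outside an event of probability $O(\eta^q)$. By the Cauchy--Schwarz inequality and Lemma \ref{lmm:noise}(iii), this event contributes at most $C\eta^{q/2-CK}\|u\|_{C^4}$. For large $q$ this is $O(\eta^2)\|u\|_{C^4}$.

Each value of $l$, and each value of $m$, occurs for at most $k_T$ indices $i$. Hence the sum in \eqref{eq:tele} is at most $C(k_T+k\eta^2)\|u\|_{C^s}\leq C\eta^{-1}\|u\|_{C^s}$.
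\end{proof}

\section{The case of large $k$}\label{sec:large}
In this section $\Psi_k$ is either of the two flows, and $z(k)=\Psi_kz(0)$. The proofs apply to both. By \eqref{eq:T} and Lemma \ref{lmm:noise}(ii), there is $c_0>0$ such that $\P(\Psi_kz\notin\cB_\sigma)\leq Ce^{-c_0/\eta}$ for $z\in\cB_\sigma$ and $k_T\leq k\leq2k_T$. The Markov property then gives
\begin{equation}\label{eq:exit}
\P(\Psi_kz\notin\cB_\sigma)\leq Ck\eta\,e^{-c_0/\eta}\qquad\text{for }z\in\cB_\sigma,\ k\geq k_T .
\end{equation}
This bound says nothing once $k\eta$ exceeds $e^{c_0/\eta}$. For later times we need the process to return to $\cB$. With degenerate noise, a return need not be possible from every point. We first identify an invariant set from which it is.

\subsection{An invariant measure near the sinks}
Join two nonzero vectors in the support of $\mb x$ by an edge if they are not orthogonal. Let $V_1,\dots,V_b$ be the spans of the connected components of this graph. They are mutually orthogonal, and their sum is $\R^n$ because $\mb A$ is nonsingular. Each of them is invariant under $\mb x\mb x^T$ for all $\mb x$ in the support, and hence under $\mb A$. For $j\leq p$ the eigenvalue $\lambda_j$ is simple, so $\mb e_j$ lies in one of these spaces, say $V_{a(j)}$. Define
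\[
\cN:=\{(\mb Q,\mb Z)\in\St\times\cZ:\ \mb q_j\in V_{a(j)}\text{ for all }j,\ \ Z_{ij}=0\text{ if }a(i)\neq a(j)\},
\]
where $\mb q_j$ are the columns of $\mb Q$. This set is compact, nonempty and invariant under sign changes.

Both flows preserve $\cN$. To see this, let $\mb O_a$ be $-1$ on $V_a$ and $1$ on $V_a^\perp$. Let $\sigma_a$ change the signs of the columns with $a(j)=a$. Since $\mb O_a$ commutes with $\mb x\mb x^T$, both flows commute with the maps $(\mb Q,\mb Z)\mapsto(\mb O_a\mb Q\sigma_a,\sigma_a\mb Z\sigma_a)$. The common fixed set of these maps in $\St\times\cZ$ is $\cN$.

\begin{lemma}\label{lmm:return}
(return) For every $\delta>0$ there is $\tau\geq T$ such that for small $\eta$,
\[
\inf_{z\in\cN}\P(\Psi_{\lceil\tau/\eta\rceil}z\in\cB)\geq\tfrac14e^{-\delta/\eta}.
\]
\end{lemma}
\begin{proof}
Let $\cA$ be the span of the matrices $\mb x\mb x^T$ with $\mb x$ in the support, and let $\mathfrak g$ be the Lie algebra generated by $\cA$. Write $\mb u\wedge\mb v=\mb u\mb v^T-\mb v\mb u^T$. Then
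\begin{align*}
[\mb u\mb u^T,\mb v\mb v^T]&=(\mb u\cdot\mb v)\,\mb u\wedge\mb v,\\
[\mb u\wedge\mb v,\mb v\wedge\mb w]&=|\mb v|^2\,\mb u\wedge\mb w-(\mb u\cdot\mb v)\,\mb v\wedge\mb w-(\mb v\cdot\mb w)\,\mb u\wedge\mb v .
\end{align*}
By induction along paths, $\mb u\wedge\mb v\in\mathfrak g$ whenever $\mb u,\mb v$ lie in the same component of the graph. So $\mathfrak g$ contains each $\mathfrak{so}(V_a)$. The group generated by $\exp\cA$ is arcwise connected, and hence is a Lie subgroup \cite{Ya}. Its Lie algebra contains $\mathfrak g$, so the group contains $\prod_aSO(V_a)$.

Fix $z=(\mb Q,\mb Z)\in\cN$. Some element of $\prod_aSO(V_a)$ sends $\mb Q$ to one of the $\mb Q_\sigma$. Therefore, for some $m$, the real analytic function
\begin{equation}\label{eq:analytic}
(\mb S_1,\dots,\mb S_m)\longmapsto\prod_{j=1}^p\Delta_j(e^{\mb S_m}\cdots e^{\mb S_1}\mb Q)
\end{equation}
on $\cA^m$ is not identically zero. It is then nonzero on a dense set.

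The linear map $w\mapsto\E[w(\mb x)\mb x\mb x^T]$ sends the bounded measurable functions onto $\cA$. Indeed, a linear functional that annihilates its range vanishes at $\mb x\mb x^T$ almost surely. So for any $\tau_0>0$, the functions with values in $[\frac34\tau_0,\frac54\tau_0]$ have images that fill a neighborhood of $\tau_0\mb A$ in $\cA$. Taking $\tau_0$ small, we find a point where \eqref{eq:analytic} is nonzero and
\[
\mb S_i=\tau_i\,\E[(1+w_i)\mb x\mb x^T],\qquad\E w_i=0,\quad|w_i|\leq1,\quad\tau_i>0,\quad\sum_i\tau_i\leq\delta .
\]

We now change the law of the noise during $m$ consecutive periods, of $\lfloor\tau_i/\eta\rfloor$ steps each. For the chain, multiply the law of each sample in the $i$th period by $1+w_i$. For the SDE, give $B_\alpha$ the drift $\eta^{-1/2}\E[w_i\ell_\alpha]$. Call the new measure $\P'$. In both cases
\[
\E[(\dd\P'/\dd\P)^2]\leq\exp\Big(\eta^{-1}\sum_i\tau_i\E w_i^2\Big)\leq e^{\delta/\eta}.
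\]
For the SDE this follows from Girsanov's theorem and Bessel's inequality.

By \eqref{eq:KL}, the mean vector field of $\mb Q$ under $\P'$ in the $i$th period is $(\mb S_i/\tau_i)^\#$. The limiting trajectory from $z$ therefore reaches $\mathcal D$, and afterwards it follows $\phi_t$. By Lemma \ref{lmm:sinks}, it lies in $\cB(\frac14)$ at all sufficiently large times. The same holds, uniformly, for starting points near $z$. We cover $\cN$ by finitely many such neighborhoods and choose one time $\tau$ that works for all of them.

Let $E$ be the event in the statement. The proof of Lemma \ref{lmm:noise}(ii) applies under $\P'$ on each period, so $\P'(E)\geq\frac12$ for small $\eta$. The Cauchy--Schwarz inequality gives $\P(E)\geq\P'(E)^2e^{-\delta/\eta}$.
\end{proof}

The one-step kernel is Feller on the compact set $\cN$, so it has an invariant probability measure $\pi$ there. After averaging over sign changes, we may assume that $\pi$ is even. If $z(0)$ has law $\pi$, stationarity gives
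\[
\P(z(0)\notin\cB,\ z(k)\in\cB)=\P(z(0)\in\cB,\ z(k)\notin\cB).
\]
Take $\delta=c_0/2$ in Lemma \ref{lmm:return}, and $k=\lceil\tau/\eta\rceil$. The left side is at least $\frac14e^{-c_0/(2\eta)}\pi(\cM\setminus\cB)$. By \eqref{eq:exit}, the right side is at most $Ce^{-c_0/\eta}$. Hence
\begin{equation}\label{eq:pi}
\pi(\cM\setminus\cB)\leq Ce^{-c_0/(2\eta)}.
\end{equation}

\subsection{Synchronization}
Let $l_*=\lceil K\log(1/\eta)\rceil$ and $k_*=l_*k_T$. We fix $K$ so large that $e^{-c_1l_*}$ and $2^{-l_*/2}$ are at most $\eta^2$.

\begin{lemma}\label{lmm:sync}
(synchronization) If $u\in C^1(\cM)$ is even, then for small $\eta$,
\[
|\E u(\Psi_kz)-\langle\pi,u\rangle|\leq C\|u\|_{C^1}\eta^2\qquad\text{for all }z\in\cB,\ k\geq k_* .
\]
\end{lemma}
\begin{proof}
Let $f_1,f_2,\dots$ be the successive blocks; they are independent and identically distributed. Let $z'$ have law $\pi$ and be independent of them. Put $F_l=f_l\circ\dots\circ f_1$. Define $\Gamma_l=0$ if $F_{l-1}z'\in\cB$ and $f_l\in\cV$. Otherwise define
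\[
\Gamma_l=\log2+\log^+\sup_{\cM}\|\dd f_l\| .
\]
The sequence $(\Gamma_l)$ is stationary and nonnegative. By \eqref{eq:pi}, Lemma \ref{lmm:noise}(i) and the Cauchy--Schwarz inequality, $\E\Gamma_1\leq C\eta^2$. The maximal ergodic inequality \cite[Chapter 1]{Kr} states that
\[
\P\Big(\sup_{l\geq1}\frac1l\sum_{i\leq l}\Gamma_i>a\Big)\leq\frac{\E\Gamma_1}a\qquad\text{for }a>0 .
\]
Thus the event $E=\{\sum_{i\leq l}\Gamma_i\leq\frac l2\log2\text{ for all }l\}$ has probability $1-O(\eta^2)$.

Let $z\in\cB_\sigma$, and put $d_l=\dist(F_lz,F_lz')$. If $d_{l-1}\leq2\varrho$, then $d_l\leq\frac12e^{\Gamma_l}d_{l-1}$. When $\Gamma_l>0$, this is the Lipschitz bound for $f_l$. When $\Gamma_l=0$, a minimizing geodesic between the two points lies in $\cB(3)\subset\cC$, where $\|\dd f_l\|\leq\frac12$. By induction, on $E\cap\{z'\in\cB_\sigma\}$ we have $d_l\leq2\varrho\,2^{-l/2}$ for every $l$.

The steps after the last complete block are independent of $d_l$, and their Lipschitz constant has bounded expectation. Also, $\pi(\cB_\sigma)=2^{-p}\pi(\cB)$ is bounded below. For $k\geq k_*$ we conclude that
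\[
\big|\E u(\Psi_kz)-\E[u(\Psi_kz')\mid z'\in\cB_\sigma]\big|\leq C\|u\|_{C^1}\eta^2 .
\]
Since $u$ and $\pi$ are even, the conditional expectation does not depend on $\sigma$. It therefore equals $\E[u(\Psi_kz')\mid z'\in\cB]$. By \eqref{eq:pi} and stationarity, this is $\langle\pi,u\rangle+O(\eta^2)\|u\|_{L^\infty}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Let $z(0)$ have law $\rho_0$. Let $u$ have type $j$, with $\|u\|_{C^s}\leq1$. For $k\leq3k_*$, Lemma \ref{lmm:log} gives $|e_k(u)|\leq C\eta^j$. To extend this bound to a larger $k$, it suffices to show for each of the two processes that
\begin{equation}\label{eq:saturate}
\E u(z(k))=\E u(z(3k_*))+O(\eta^2).
\end{equation}
The first $l_*$ blocks all lie in $\cV$ with probability $1-O(\eta^2)$. So Lemma \ref{lmm:key} gives $\P(z(k_*)\notin\cB)=O(\eta^2)$.

Suppose first that $u$ is even. The Markov property at time $k_*$ and Lemma \ref{lmm:sync} give $\E u(z(k))=\langle\pi,u\rangle+O(\eta^2)$ for every $k\geq2k_*$. Hence \eqref{eq:saturate} holds for all $k\geq3k_*$.

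Now let $u$ be arbitrary, with $k\geq3k_*$ and $k\eta\leq e^{c_0/(2\eta)}$. By \eqref{eq:exit}, the points $z(k_*)$ and $z(k-k_*)$ lie in the same ball $\cB_\sigma$ with probability $1-O(\eta^2)$. With the same probability the last $l_*$ blocks lie in $\cV$, and then they shrink $\cB_\sigma$ to diameter $O(\eta^2)$. Therefore
\[
\E u(z(k))=\sum_\sigma\P(z(k_*)\in\cB_\sigma)\,\E u(\Psi_{k_*}z_\sigma)+O(\eta^2).
\]
The sum does not depend on $k$, so \eqref{eq:saturate} holds in this range.

We apply these bounds to $\vp_0$ and $\vp_1$ in \eqref{eq:reduce}, increasing $s$ by one. This proves (iii). If $\vp$ is even, then so are $\vp_0$ and $\vp_1$, and (ii) follows. If instead the initial law is even, then so are the laws of $\mb Q(k)$, $\mb W(k)$, $\mb X(t)$ and $\mb V(t)$. In that case we replace $\vp$ by its average over sign changes.
\end{proof}

\section{Optimality}
\subsection{The order of approximation}
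Over a short time interval, a diffusion with regular coefficients cannot reproduce the skewness of the samples.

\begin{theorem}\label{thm:lower}
(order two is optimal) Let $\mb W(0)=\mb W_0\in\St$ and $\vp\in C_c^\infty(\R^{n\times p})$. Put
\[
\Xi(\mb x):=\langle\nabla\vp(\mb W_0),\mb G(\mb x\mb x^T-\mb A,\mb W_0)\rangle,
\]
and assume that $\E\Xi^3\neq0$. Let $\widetilde{\mb X}$ start at $\mb W_0$ and solve an It\^o equation
\[
\dd\widetilde{\mb X}=\mb b_\eta(\widetilde{\mb X})\,\dd t+\sqrt\eta\,\mb c_\eta(\widetilde{\mb X})\,\dd\mb B
\]
on $\R^{n\times p}$, with $\mb b_\eta$ and $\mb c_\eta$ bounded in $C_b^3$ uniformly in $\eta$. Then for every sufficiently small fixed $t>0$, with $k=\lfloor t/\eta\rfloor$,
\[
\liminf_{\eta\to0}\ \eta^{-2}\max_{1\leq i\leq3}\big|\E\vp^i(\mb W(k))-\E\vp^i(\widetilde{\mb X}(k\eta))\big|>0 .
\]
The same holds with $\mb Q(k)$ in place of $\mb W(k)$.
\end{theorem}
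\begin{proof}
The third central moment is a polynomial in the first three moments. So it suffices to show that the third central moments differ by at least $c\eta^2$. Below, $\eta\leq t\leq1$, and the implicit constants do not depend on $t$.

For the diffusion, let $v(\theta,\cdot)$ be the Kolmogorov solution with datum $\vp$ at time $k\eta-\theta$. It is bounded in $C^2$. The martingale $m_\theta=v(\theta,\widetilde{\mb X}(\theta))-v(0,\mb W_0)$ satisfies, by It\^o's formula,
\[
\E m_{k\eta}^3=3\eta\int_0^{k\eta}\E\big[m_\theta\,|\mb c_\eta^T\nabla v|^2(\theta,\widetilde{\mb X}(\theta))\big]\,\dd\theta .
\]
The function $|\mb c_\eta^T\nabla v|^2$ is uniformly Lipschitz in space. Both $m_\theta$ and $\widetilde{\mb X}(\theta)$ have variance $O(\eta t)$, and $m_\theta$ is centered. So the third central moment is $O(\eta^2t^2)$.

For the chain, the observable is $u(z(k))$, where $u=\vp(\mb Q)+O(\eta)$ in $C^2(\cM)$. Put $u_i=S^{k-i}u$. Lemma \ref{lmm:noise}(iii) bounds $u_i$ in $C^2$. Since $\|Sv-v\|_{C^1}\leq C\eta\|v\|_{C^2}$, we get $u_i=\vp(\mb Q)+O(t)$ in $C^1$. The martingale $m_i=u_i(z(i))-u_0(z(0))$ has increments
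\[
\delta_i=(u_i\circ\Theta_{\eta,\mb x(i)}-Su_i)(z(i-1))=\eta\big(\Xi(\mb x(i))+O(t)\big),
\]
because $\dist(z(i-1),z(0))\leq Ct$. Moreover,
\[
\E m_k^3=\sum_{i\leq k}\E\delta_i^3+3\sum_{i\leq k}\E[m_{i-1}\delta_i^2].
\]
The conditional variance of $\delta_i$ is a function of $z(i-1)$ with Lipschitz constant $O(\eta^2)$. We also have $\E m_i^2=O(\eta t)$ and, by Gronwall's inequality, $\E\dist(z(i),\phi_{i\eta}z(0))^2=O(\eta t)$. So each term of the second sum is $O(\eta^3t)$. Thus
\[
\E m_k^3=k\eta^3\,\E\Xi^3+O(\eta^2t^2).
\]
For small fixed $t$, the first term dominates both $O(\eta^2t^2)$ terms.
\end{proof}

For instance, let $n=2$ and $p=1$. Let $\mb x=\pm\mb e_1$ with probability $2/3$ and $\mb x=\pm\mb e_2$ otherwise, with a fair sign. If $\mb W_0$ is off the coordinate axes, then for suitable $\vp$ the variable $\Xi$ is a nonzero multiple of a centered Bernoulli variable with parameter $2/3$. Hence $\E\Xi^3\neq0$.

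\subsection{An example}\label{sec:example}
The symmetry hypothesis in Theorem \ref{thm:main}(ii) cannot be dropped. Let $n=2$, $p=1$ and $\mb W(0)=\mb e_1$. Let $\mb x$ be a fair sign times a vector chosen uniformly from $(2,1)$, $(2,-1)$ and $(1,0)$. Then $\mb A=\mathrm{diag}(3,2/3)$.

The three vectors lie in the convex cone $\{|w_2|\leq w_1/2\}$, in which all inner products are nonnegative. The update $\mb w\mapsto(1-\eta y^2)\mb w+\eta y\mb x$ does not depend on the sign of $\mb x$, so for small $\eta$ it preserves this cone. The first coordinate of $\mb Q(k)$ is therefore at least $2/\sqrt5$ for all $k$.

On the other hand, the matrices $\mb A_\alpha$ have the same span as $\mb E_{12}+\mb E_{21}$ and $\mathrm{diag}(3,1)$. In the angle $\theta$ on the circle, these two matrices generate the fields $\cos2\theta\,\partial_\theta$ and $-\sin2\theta\,\partial_\theta$, which have no common zero. So $\mb X$ is elliptic, and its law converges to a unique invariant measure. By uniqueness this measure is even. Hence the mean of the first coordinate of $\mb X(t)$ tends to zero. If $\vp(\mb w)=w_1$ near the circle, then $\sup_k\mathcal E_k(\vp)\geq2/\sqrt5$ for every small $\eta$.

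\section{Appendix}\label{sec:appendix}
\begin{proof}[Proof of Lemma \ref{lmm:stability}]
If $\mb Z\in\cZ$ and $\eta\leq(16pM^2)^{-1}$, then $\frac12\mb I\preceq\mb W^T\mb W\preceq\frac32\mb I$. Thus $\mb W$ has rank $p$ and $|\mb y|^2\leq2M^2$. For $\mb v\in\R^p$ put
\[
s_i=\sum_{j\geq i}y_jv_j,\qquad s_{p+1}=0,\qquad\varsigma=\sum_{i=1}^ps_i^2 .
\]
Then $(\mb{Uv})_i=y_i(s_i+s_{i+1})$ and $y_iv_i=s_i-s_{i+1}$. Summation by parts gives
\begin{equation}\label{eq:abel}
\mb v^T\mb{JUv}=\sum_ii\,(s_i^2-s_{i+1}^2)=\varsigma .
\end{equation}
Also $|\mb{Uv}|^2\leq2|\mb y|^2\varsigma\leq4M^2\varsigma$. The $i$th entry of $(\mb U-\mb y\mb y^T)\mb v$ is $y_i(s_i+s_{i+1}-s_1)$, and its square is at most $3y_i^2\varsigma$. Consequently,
\begin{equation}\label{eq:F}
|\mb v^T\mb{Fv}|\leq6M^2\varsigma+2M^2s_1^2\leq8M^2\varsigma .
\end{equation}
Let $\mb v'=(\mb I-\eta\mb U)\mb v$. By \eqref{eq:abel},
\[
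\mb v'^T\mb{Jv}'\leq\mb v^T\mb{Jv}-2\eta\varsigma+4pM^2\eta^2\varsigma\leq\mb v^T\mb{Jv}-\eta\varsigma .
\]
Now \eqref{eq:Z} and \eqref{eq:F} give
\[
|\mb v^T\mb Z'\mb v|\leq8M^2\,\mb v'^T\mb{Jv}'+8M^2\eta\varsigma\leq8M^2\,\mb v^T\mb{Jv}.
\]
Since $\mb Z(0)=\mb 0$, this proves (i).

For (ii), evaluate $\mb U$ and $\mb F$ at $\mb W=\mb X(t)$, so that $\E\mb U=\overline{\mb U}$. The matrices $\mb M_\pm=8M^2\mb J\pm\mb Y$ satisfy
\[
\dot{\mb M}_\pm=-\overline{\mb U}^T\mb M_\pm-\mb M_\pm\overline{\mb U}+\E\big[8M^2(\mb U^T\mb J+\mb{JU})\pm\mb F\big].
\]
The last term is positive semidefinite by \eqref{eq:abel} and \eqref{eq:F}. By variation of constants, $\mb M_\pm$ remain positive semidefinite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:noise}]
Embed $\cM$ in a Euclidean space, and extend all coefficients to smooth functions with compact support. Let $b$ be the extension of the vector field $\cL_0$. Interpolate the chain by a piecewise constant path. At the times $t=k\eta$, either process then satisfies
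\[
z_t=z+\int_0^tb(z_\theta)\,\dd\theta+r_t+m_t .
\]
Here $r_t$ is $\eta$ times the time integral of a uniformly smooth function of $z_\theta$. The term $m_t$ is a martingale. For the chain, its increments are $\eta$ times uniformly smooth functions of the state. For the SDE, it is $\sqrt\eta$ times an It\^o integral of such a function.

Differentiate this equation $i$ times in $z$. The result is linear in $\partial^iz_t$, with bounded coefficients and with a source that is polynomial in the lower derivatives. By induction on $i$, the Burkholder and Gronwall inequalities bound all moments of $\partial^iz_t$, uniformly in $z$, $\eta$ and $t\leq\tau$. It follows that $\partial^ir_t$ and $\partial^im_t$ are $O(\sqrt\eta)$ in every $L^{2q}(\P)$.

Now subtract the equation for $\partial^i\phi_t$. A second induction with Gronwall's inequality shows that $\partial^i(z_t-\phi_tz)$ is $O(\sqrt\eta)$ in every $L^{2q}(\P)$. We integrate over $z\in\cM$ and use the embedding $W^{m+1,2q}\subset C^m$ for $2q>d$. This proves (i) for large $q$, and hence for all $q$.

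Gronwall's inequality also gives $|z_t-\phi_tz|\leq C(\eta+\sup_{\theta\leq\tau}|m_\theta|)$. Thus (ii) follows from the Azuma--Hoeffding inequality for the chain, and from the exponential martingale inequality for the SDE.

For (iii), write $\Psi_k$ as a composition of $O(1+k\eta)$ independent maps of duration at most one. Apply the inequality $\|v\circ g\|_{C^m}\leq C\|v\|_{C^m}(1+\|g\|_{C^m})^m$ to each of them, and use (i).
\end{proof}

\end{document}
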